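# A SHORT PROOF OF CONDITION-MEASURE BOUNDS ON THE CENTRAL TRAJECTORY OF A SEMIDEFINITE PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a semidefinite program that is primal and dual feasible and has positive distance to ill-posedness. Nunez and Freund bounded, in terms of Renegar's condition number, the change in a point of its central trajectory when the data move by at most a third of that distance and the barrier parameter $\mu$ moves by at most $\mu/3$. We give a short proof of their theorem. One trace identity, valid for any two central points, reduces the primal and dual estimates together to a quadratic inequality in one real variable. Under the same hypotheses the proof gives stronger bounds. For a fixed instance, the coefficient of the data perturbation is of order $1/\mu$ instead of $1/\mu^2$ as $\mu\to0$, and for the primal solution this order cannot be improved in general.

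**Key words.** semidefinite programming, central trajectory, data perturbation, distance to ill-posedness, condition numbers

**AMS subject classifications.** 90C22, 90C31, 90C51

## 1. Introduction.

We consider the semidefinite program $P(d):\min\{C\bullet X: AX=b,\ X\succeq0\}$ with data $d=(A,b,C)$. Its central trajectory is obtained by adding the barrier term $-\mu\ln\det X$ to the objective and letting $\mu$ range over the positive reals. Our question is how far the primal and dual solutions of the barrier problem can move when $d$ and $\mu$ both change. Nunez and Freund [6, Theorem 3.3] answered it for instances that remain primal and dual feasible under small perturbations, with bounds expressed through Renegar's condition number $\mathcal C(d)$. The purpose of this paper is to give a simpler proof of that theorem.

The proof in [6] solves for the differences $\Delta X$, $\Delta y$, $\Delta S$ between the two central points. To do so, it introduces the operator $w\mapsto A(X(A^T[w])\bar X)$, where $X$ and $\bar X$ are the two primal solutions. It shows that this operator is symmetric and positive definite, bounds its inverse, and builds from it an orthogonal projection on the space of all square matrices [6, Propositions 5.1, 5.3, and 5.4, and Corollary 5.1]. Separate formulas for $\Delta X$ and $\Delta y$ are then derived and estimated.

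We do not solve for the differences, and we need none of these constructions. A trace identity (Proposition 5.1) bounds $\|\Delta X\|^2$ and $\|\Delta S\|^2$ in terms of $\Delta X\bullet\Delta S$ and the change in $\mu$. The linear constraints bound $\Delta X\bullet\Delta S$ by an expression of first degree in the size of the differences. Comparing the two estimates finishes the proof.

Section 3 states the results. Theorem 3.1 contains the bounds of [6] on the size of a central point. We need them, and we prove them in section 4 without the three-case analysis used there. Theorem 3.2 is our perturbation bound, and Corollary 3.1 recovers the theorem of Nunez and Freund with its original hypotheses and constants. Theorem 3.3, included for completeness, is their bound on objective values. These last three results are proved in section 5. Apart from elementary linear algebra and convexity, we use only the standard existence theorem for the central trajectory.

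**Literature review.** The distance to ill-posedness and the condition number are due to Renegar [7, 8]. Proposition 2.1 below is the elementary direction of the known characterizations of this distance; see [8] and Freund and Vera [2]. Its proof by rank-one perturbations is standard, and the same device is used in [6].

Nunez and Freund treated linear programs in [5] and semidefinite programs in [6]. The latter paper is the closest to ours, and we know of no other proof of its perturbation theorem. We keep, and prove again, several of its elementary steps: the lower bound (4) on $A^T$, the comparison of condition measures in Corollary 4.1, and the residual estimates (12). The first of the two matrix relations behind Proposition 5.1 is also equivalent to the first line of [6, equation (20)]. Our contribution is to combine that relation with its dual counterpart under the trace, which removes the operator analysis.

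Pairing primal and dual differences is a familiar idea. For fixed data one has $\Delta X\bullet\Delta S=0$, and this orthogonality is a basic tool in the study of the trajectory, for example in Luo, Sturm, and Zhang [4]. Our last step follows the classical way of deriving an error bound from strong monotonicity and the Cauchy–Schwarz inequality. Cummins, Santamaria, and O'Donoghue [1, Proposition 4.4] recently used that argument for a different, regularized path, whose strong monotonicity comes from a term added to the defining equations.

Other sensitivity results proceed by differentiation. Sturm and Zhang [9] bound the derivatives of central solutions with respect to $b$ under strict complementarity. Harish [3] integrates a derivative bound in local norms for right-hand side perturbations of second-order cone programs. Here, as in [6], all of $A$, $b$, and $C$ may change, and strict complementarity is not assumed.

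## 2. Notation, definitions, and preliminaries.

**2.1. Symmetric matrices.** Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices, with inner product $U\bullet V=\operatorname{tr}(UV)$ and Frobenius norm $\|U\|$. Vectors carry the Euclidean norm. Recall that $U\preceq\|U\|I$, and that $U\bullet V\ge0$ when $U,V\succeq0$. If $U\succeq uI$ and $V\succeq vI$ with $u,v\ge0$, then two applications of the latter fact give, for every $H\in\mathcal S_n$,

$$\operatorname{tr}(UHVH)\ \ge\ u\operatorname{tr}(HVH)\ =\ u\,V\bullet H^2\ \ge\ uv\|H\|^2. \tag{1}$$

**2.2. Data instances.** Fix $m,n\ge1$. A data instance is a triple $d=(A,b,C)$, where $A:\mathcal S_n\to\Re^m$ is linear, $b\in\Re^m$, and $C\in\mathcal S_n$. We write $A^T$ for the adjoint of $A$ and set $\|d\|:=\max\{\|A\|,\|b\|,\|C\|\}$, where $\|A\|=\|A^T\|$ is the operator norm. The instance defines the dual pair

$$P(d):\ \min\{C\bullet X: AX=b,\ X\succeq0\},\qquad D(d):\ \max\{b^Ty: A^T[y]+S=C,\ S\succeq0\}.$$

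**2.3. Distance to ill-posedness.** Let $\mathcal F$ be the set of instances for which both programs are feasible. For $d\in\operatorname{Int}(\mathcal F)$, the *distance to ill-posedness* $\rho(d)$ is the distance from $d$ to the boundary of $\mathcal F$. Equivalently, it is the radius of the largest open ball about $d$ contained in $\mathcal F$. The *condition number* is $\mathcal C(d):=\|d\|/\rho(d)$.

PROPOSITION 2.1. *Let $d\in\operatorname{Int}(\mathcal F)$. For all $Z\succeq0$ and $w\in\Re^m$,*

$$\rho(d)\|Z\|\le\max\{\|AZ\|,\ C\bullet Z\}, \tag{2}$$

$$\rho(d)\|w\|\le\max\{\|A^T[w]+Z\|,\ -b^Tw\}. \tag{3}$$

*Proof.* If (2) fails, choose $t$ strictly between its two sides and set

$$A'V:=AV-\frac{Z\bullet V}{\|Z\|^2}\,AZ,\qquad C':=C-\frac{tZ}{\|Z\|^2}.$$

The instance $(A',b,C')$ is within $t/\|Z\|<\rho(d)$ of $d$, so it has a dual feasible point $(y,S)$. Since $A'Z=0$, we get the contradiction $0\le S\bullet Z=C'\bullet Z=C\bullet Z-t<0$.

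If (3) fails, choose $t$ strictly between its two sides and set

$$A'V:=AV-\frac{(A^T[w]+Z)\bullet V}{\|w\|^2}\,w,\qquad b':=b+\frac{tw}{\|w\|^2}.$$

The instance $(A',b',C)$ is within $t/\|w\|<\rho(d)$ of $d$, so it has a primal feasible point $X$. Since $(A')^T[w]=-Z$, we get the contradiction $0\le Z\bullet X=-w^Tb'=-b^Tw-t<0$. ∎

Taking $Z=0$ in (3), and choosing the sign of $w$ so that $b^Tw\ge0$, gives

$$\rho(d)\|w\|\le\|A^T[w]\|\qquad\text{for all }w\in\Re^m. \tag{4}$$

In particular, $A^T$ is injective and $\mathcal C(d)\ge1$.

**2.4. Central trajectory.** Let $p(U):=-\ln\det U$. For $\mu>0$ the barrier problems are

$$\begin{aligned}
P_\mu(d)&:\ \min\{C\bullet X+\mu p(X): AX=b,\ X\succ0\},\\
D_\mu(d)&:\ \max\{b^Ty-\mu p(S): A^T[y]+S=C,\ S\succ0\}.
\end{aligned}$$

We use the following standard fact [10, section 5]. If $A^T$ is injective and both barrier problems are feasible, then each has a unique optimal solution, and together these form the unique solution of

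$$AX=b,\qquad A^T[y]+S=C,\qquad XS=\mu I,\qquad X,S\succ0. \tag{5}$$

The hypotheses hold for $d\in\operatorname{Int}(\mathcal F)$, by (4) and because $(A,b-tAI,C-tI)\in\mathcal F$ for small $t>0$. We denote the solution of (5) by $(X(d,\mu),y(d,\mu),S(d,\mu))$ and the optimal value of $P_\mu(d)$ by $z(d,\mu)$.

## 3. Statement of main results.

Given $d\in\operatorname{Int}(\mathcal F)$ and $\mu>0$, we write $(X,y,S)$ for the solution of (5), and abbreviate $\rho:=\rho(d)$ and $\mathcal C:=\mathcal C(d)$. The bounds use the condition measure of [6],

$$\mathcal K=\mathcal K(d,\mu):=\mathcal C(d)^2+\frac{\mu n}{\rho(d)}\ \ge\ \max\left\{1,\ \frac{\mu n}{\|d\|}\right\}. \tag{6}$$

The first result combines Theorems 3.1 and 3.2 of [6].

THEOREM 3.1. *Let $d\in\operatorname{Int}(\mathcal F)$ and $\mu>0$. Then*

$$\|X\|\le\mathcal K,\qquad\|y\|\le\mathcal K,\qquad\|S\|\le2\|d\|\mathcal K,\qquad X\succeq\frac{\mu}{2\|d\|\mathcal K}I,\qquad S\succeq\frac{\mu}{\mathcal K}I.$$

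Now consider perturbations $\Delta d=(\Delta A,\Delta b,\Delta C)$ and $\Delta\mu$ with

$$\|\Delta d\|\le\rho(d)/3,\qquad|\Delta\mu|\le\mu/3. \tag{7}$$

Then $\bar d:=d+\Delta d$ lies in $\operatorname{Int}(\mathcal F)$ and $\bar\mu:=\mu+\Delta\mu$ is positive. Let $(\bar X,\bar y,\bar S)$ be the central point for $(\bar d,\bar\mu)$, and put $\Delta X:=\bar X-X$, $\Delta y:=\bar y-y$, and $\Delta S:=\bar S-S$. Our main result bounds all three differences by one quantity.

THEOREM 3.2. *Let $d\in\operatorname{Int}(\mathcal F)$ and $\mu>0$, assume (7), and define*

$$R:=200\,\mathcal C\mathcal K^3\,\frac{\|\Delta d\|}{\mu}+\sqrt{6n}\,\mathcal K\,\frac{|\Delta\mu|}{\mu}. \tag{8}$$

*Then*

$$\|\Delta X\|\le R,\qquad\|\Delta y\|\le3\,\mathcal CR,\qquad\|\Delta S\|\le2\|d\|R. \tag{9}$$

This implies the theorem of Nunez and Freund exactly as they state it.

COROLLARY 3.1 ([6, Theorem 3.3]). *Let $d\in\operatorname{Int}(\mathcal F)$ and $\mu>0$, and assume (7). Then*

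$$\begin{aligned}
\|\Delta X\|&\le\|\Delta d\|\,\frac{640n\sqrt m\,\mathcal C^2\mathcal K^5(\mu+\|d\|)}{\mu^2}+|\Delta\mu|\,\frac{6n\|d\|\mathcal K^2}{\mu^2},\\
\|\Delta y\|&\le\|\Delta d\|\,\frac{640\sqrt m\,\mathcal C^2\mathcal K^5(\mu+\|d\|)}{\mu^2}+|\Delta\mu|\,\frac{32\sqrt m\,\|d\|\mathcal C^2\mathcal K^2}{\mu^2},\\
\|\Delta S\|&\le\|\Delta d\|\,\frac{640\sqrt m\,\mathcal C^2\mathcal K^5(\mu+\|d\|)^2}{\mu^2}+|\Delta\mu|\,\frac{32\sqrt m\,\|d\|^2\mathcal C^2\mathcal K^2}{\mu^2}.
\end{aligned}$$

For fixed $d$, the coefficient of $\|\Delta d\|$ in (8) is of order $1/\mu$ as $\mu\to0$. No smaller order holds in general for $\Delta X$. To see this, take $n=2$, $m=1$, $AX=\operatorname{tr}X$, $b=1$, and $C=0$. Every nearby instance has a positive definite constraint matrix and a positive right-hand side, so $d\in\operatorname{Int}(\mathcal F)$. Here $X=I/2$. Change only $C$, by $\Delta C=\operatorname{diag}(3\mu/2,0)$, which (7) allows for small $\mu$. The perturbed system (5) is solved by $\bar X=\operatorname{diag}(1/3,2/3)$, $\bar y=-3\mu/2$, and $\bar S=\operatorname{diag}(3\mu,3\mu/2)$. Hence $\|\Delta X\|/\|\Delta d\|=\sqrt2/(9\mu)$.

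The last statement concerns optimal values.

THEOREM 3.3 ([6, Theorem 3.4]). *Let $d\in\operatorname{Int}(\mathcal F)$ and $\mu>0$, and assume (7). Then*

$$|z(\bar d,\bar\mu)-z(d,\mu)|\le9\mathcal K^2\|\Delta d\|+n\big(\ln16+|\ln\mu|+\big|\ln\|d\|\big|+\ln\mathcal K\big)|\Delta\mu|.$$

## 4. Proof of bounds on central solutions.

*Proof of Theorem 3.1.* Apply (2) with $Z=X$, and (3) with $(w,Z)=(y,S)$. By (5),

$$\rho\|X\|\le\max\{\|d\|,\ C\bullet X\},\qquad\rho\|y\|\le\max\{\|d\|,\ -b^Ty\}.$$

If $b^Ty>0$, the second inequality gives $\|y\|\le\mathcal C$. Thus $b^Ty\le\|d\|\mathcal C$, whatever the sign of $b^Ty$. In the same way, the first inequality gives $-C\bullet X\le\|d\|\mathcal C$. Since $C\bullet X-b^Ty=X\bullet S=\mu n$, both maxima are at most $\|d\|\mathcal C+\mu n=\rho\mathcal K$. Therefore $\|X\|,\|y\|\le\mathcal K$, and $\|S\|\le\|d\|(1+\|y\|)\le2\|d\|\mathcal K$. The lower bounds follow from $X=\mu S^{-1}$ and $S=\mu X^{-1}$. ∎

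The perturbed point satisfies the same bounds up to constants.

COROLLARY 4.1. *Let $d\in\operatorname{Int}(\mathcal F)$ and $\mu>0$, and assume (7). Then*

$$\|\bar X\|\le4\mathcal K,\qquad\|\bar y\|\le4\mathcal K,\qquad\bar X\succeq\frac{\bar\mu}{8\|d\|\mathcal K}I,\qquad\bar S\succeq\frac{\bar\mu}{4\mathcal K}I.$$

*Proof.* We have $\rho(\bar d)\ge\frac23\rho$, $\|\bar d\|\le\frac43\|d\|$, and $\bar\mu\le\frac43\mu$, so $\mathcal K(\bar d,\bar\mu)\le4\mathcal K$. Theorem 3.1 gives the first two bounds. It follows that $\|\bar S\|\le\frac43\|d\|(1+4\mathcal K)\le8\|d\|\mathcal K$, and $\bar X\bar S=\bar\mu I$ gives the last two. ∎

## 5. Proof of bounds on changes in central solutions.

The following identity uses only the equations $XS=\mu I$ and $\bar X\bar S=\bar\mu I$. In particular, it does not require $X$ and $\bar X$ to commute.

PROPOSITION 5.1. *With the notation of section 3,*

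$$\operatorname{tr}(S\,\Delta X\,\bar S\,\Delta X)+\operatorname{tr}(X\,\Delta S\,\bar X\,\Delta S)=n(\Delta\mu)^2-(\mu+\bar\mu)\,\Delta X\bullet\Delta S. \tag{10}$$

*Proof.* Since $XS=SX=\mu I$ and $\bar X\bar S=\bar S\bar X=\bar\mu I$,

$$\begin{aligned}
S\,\Delta X\,\bar S&=\bar\mu S-\mu\bar S=\Delta\mu\,S-\mu\,\Delta S,\\
X\,\Delta S\,\bar X&=\bar\mu X-\mu\bar X=\Delta\mu\,\bar X-\bar\mu\,\Delta X.
\end{aligned}$$

Multiply the first line by $\Delta X$ and the second by $\Delta S$, take traces, and add. The factor multiplying $\Delta\mu$ is $S\bullet\Delta X+\bar X\bullet\Delta S=\bar X\bullet\bar S-X\bullet S=n\Delta\mu$. ∎

*Proof of Theorem 3.2.* Multiplying $d,\Delta d,\mu,\Delta\mu$ by a common positive factor multiplies $S$ and $\bar S$ by that factor and leaves $X,\bar X,y,\bar y,\mathcal C,\mathcal K,R$ unchanged. We may therefore assume $\|d\|=1$.

By (1), Theorem 3.1, and Corollary 4.1, the left side of (10) is at least $\frac{\mu\bar\mu}{4\mathcal K^2}\big(\|\Delta X\|^2+\frac14\|\Delta S\|^2\big)$. Since $\bar\mu\ge\frac23\mu$, we obtain

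$$\|\Delta X\|^2+\tfrac14\|\Delta S\|^2\le\alpha^2+\frac{10\mathcal K^2}{\mu}\,|\Delta X\bullet\Delta S|,\qquad\text{where }\alpha:=\sqrt{6n}\,\mathcal K\frac{|\Delta\mu|}{\mu}. \tag{11}$$

Next put $\epsilon:=5\mathcal K\|\Delta d\|$. Subtracting the linear equations of the two instances and using $\|\bar X\|,\|\bar y\|\le4\mathcal K$ gives

$$\|A\,\Delta X\|=\|\Delta b-\Delta A\,\bar X\|\le\epsilon,\qquad\|A^T[\Delta y]+\Delta S\|=\|\Delta C-\Delta A^T[\bar y]\|\le\epsilon. \tag{12}$$

Let $r:=\max\{\|\Delta X\|,\ \frac12\|\Delta S\|,\ \epsilon\}$. By (4) and (12),

$$\|\Delta y\|\le\mathcal C\,\|A^T[\Delta y]\|\le\mathcal C(\epsilon+\|\Delta S\|)\le3\,\mathcal Cr. \tag{13}$$

All three bounds in (9) thus follow once we show $r\le R$. By (12) and (13),

$$|\Delta X\bullet\Delta S|=\big|\Delta X\bullet(A^T[\Delta y]+\Delta S)-\Delta y^TA\,\Delta X\big|\le\epsilon(\|\Delta X\|+\|\Delta y\|)\le4\,\mathcal C\epsilon r.$$

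Set $\beta:=40\,\mathcal C\mathcal K^2\epsilon/\mu$, so that $R=\alpha+\beta$. If $r=\epsilon$, then $r\le\beta$, because $\mathcal C\mathcal K^2\ge\mathcal K\ge\mu$ by (6). Otherwise $r^2$ is at most the left side of (11), and hence

$$r^2\le\alpha^2+\beta r.$$

This implies $r\le\alpha+\beta=R$, as one sees by dividing by $r$ when $r>\alpha$. ∎

*Proof of Corollary 3.1.* By (6), $\mathcal K\|d\|/(\mu n)\ge1$. Multiplying the right side of (8) by this number and using $n\ge1$ gives

$$R\le\|\Delta d\|\,\frac{200\,\mathcal C\mathcal K^4\|d\|}{\mu^2}+|\Delta\mu|\,\frac{\sqrt6\,\|d\|\mathcal K^2}{\mu^2}.$$

Substitute this in (9). Each resulting term is at most the corresponding term of the corollary, because $m,n,\mathcal C,\mathcal K\ge1$, $3\cdot200\le640$, $\sqrt6\le6$, and $3\sqrt6\le32$. ∎

The remaining proof is the Lagrangian comparison of [6]. It does not depend on Theorem 3.2, and we claim no novelty for it.

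*Proof of Theorem 3.3.* Write $z:=z(d,\mu)$ and $L(Z,w):=C\bullet Z+\mu p(Z)+w^T(b-AZ)$, and define $\bar z$ and $\bar L$ likewise from $(\bar d,\bar\mu)$. Then $L(X,w)=z$ for all $w$. Also $L(Z,y)\ge z$ for all $Z\succ0$, since $L(\cdot,y)$ is convex and its gradient vanishes at $X$ by (5). Together with the same facts for $\bar L$, this gives

$$(\bar L-L)(\bar X,y)\le\bar z-z\le(\bar L-L)(X,\bar y).$$

At both of these arguments $(Z,w)$, Theorem 3.1 and Corollary 4.1 yield

$$|(\bar L-L)(Z,w)|\le\|\Delta d\|\big(\|Z\|+\|w\|+\|Z\|\|w\|\big)+|\Delta\mu|\,|p(Z)|\le9\mathcal K^2\|\Delta d\|+|\Delta\mu|\,|p(Z)|.$$

They also place the eigenvalues of $X$ and $\bar X$ in the interval $[\mu/(12\|d\|\mathcal K),\,4\mathcal K]$. Therefore $|p(Z)|\le n\big(\ln12+|\ln\mu|+\big|\ln\|d\|\big|+\ln\mathcal K\big)$, which completes the proof. ∎
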